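# Lower Complexity Bounds for Metrically Regular Generalized Equations in a Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generalized equation $f(x)+F(x)\ni0$, where $F$ is a known mapping, globally metrically regular with constant $\kappa$, the function $f$ is Lipschitz continuous with constant $\delta$, and $\kappa\delta\le1-\varepsilon$. The chord method then converges at the rate $1-\varepsilon$. If $F^{-1}$ is single-valued and the dimension is fixed, known algorithms reduce the residual by a fixed factor with only $O(\ln(1/\varepsilon))$ evaluations of $f$. We show that metric regularity alone permits no such acceleration. For mappings from $\mathbb R^{20}$ to $\mathbb R^4$ with the maximum norms and small $\varepsilon$, any method using values and generalized Jacobians of $f$, even a randomized one, needs of order $1/\varepsilon$ evaluations in the worst case. No deterministic method of this kind guarantees an r-linear rate better than $1-C\varepsilon\ln(1/\varepsilon)$. Weaker bounds, still polynomial in $1/\varepsilon$, hold for the $\ell_p$ norms with $2<p<\infty$.

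**Key Words.** Newton's method, chord method, generalized equation, metric regularity, Kantorovich theorem, set-valued contraction, oracle complexity.

**AMS Subject Classification (2020)** 49J53, 65J15, 47H10, 68Q17.

## 1 Introduction

A theorem of Kantorovich type derives a rate of convergence from constants that are known before the iteration starts. For the generalized equation

$$f(x)+F(x)\ni0,\tag{1}$$

where $f:X\to Y$ is continuous and $F:X\rightrightarrows Y$ has closed graph, Cibulka, Dontchev, Preininger, Roubal and Veliov [5] proved such a theorem for the iteration

$$f(x_k)+A_k(x_{k+1}-x_k)+F(x_{k+1})\ni0.\tag{2}$$

The linear operator $A_k$ may depend on all earlier iterates. This covers the Newton method, the chord method, and Bartle's method [3], which takes derivatives at freely chosen points. We recall a simplified form of their result.

**Theorem 1.1** ([5, Corollary 2.5]). *Let $X,Y$ be Banach spaces, let $y_0\in f(x_0)+F(x_0)$, and let $a,b,\kappa,\delta>0$ satisfy $\kappa\delta<1$ and $\|y_0\|<(1-\kappa\delta)\min\{a/\kappa,b\}$. Suppose that, for each $k$, the mapping $x\mapsto f(x_0)+A_k(x-x_0)+F(x)$ is metrically regular at $x_0$ for $y_0$ with constant $\kappa$ and neighborhoods $\mathbb B_a(x_0)$, $\mathbb B_b(y_0)$, and that $f-A_k$ is Lipschitz continuous on $\mathbb B_a(x_0)$ with constant $\delta$. Then, for each $\alpha\in(\kappa\delta,1)$, some sequence satisfying (2) converges to a solution $\bar x$ of (1), with*

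$$\|x_k-\bar x\|<\alpha^ka\quad\text{and}\quad\operatorname{dist}(0,f(x_k)+F(x_k))\le\alpha^k\|y_0\|.$$

In [5], strong metric regularity adds uniqueness of the sequence, and the rate stays the same. We ask whether the two regularity properties also give the same rate when the history of the iteration is used in the best possible way.

We work with a global form of the hypotheses, in which a constant operator $A_k=A$ has been absorbed into $F$:

**(A1)** $F$ has nonempty closed graph, and $\operatorname{dist}(x,F^{-1}(y))\le\kappa\operatorname{dist}(y,F(x))$ for all $x\in X$, $y\in Y$;

**(A2)** $f$ is Lipschitz continuous on $X$ with constant $\delta$, and $\kappa\delta\le1-\varepsilon$, where $0<\varepsilon<1$.

Theorem 1.1 then applies with $A_k=0$ and all large $a,b$. Denote the solution set of (1) by $S$ and the residual by $r(x):=\operatorname{dist}(0,f(x)+F(x))$. In finite dimensions, take $x_{k+1}$ to be a point of $F^{-1}(-f(x_k))$ nearest to $x_k$. This chord method gives

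$$r(x_{k+1})\le\delta\|x_{k+1}-x_k\|\le(1-\varepsilon)\,r(x_k).\tag{3}$$

If the dimension may grow with $1/\varepsilon$, such a rate cannot be essentially improved even for linear equations; see Nemirovsky [16]. In a fixed dimension, however, fixed points of contractions can be found much faster than by successive approximation. For the Euclidean norm see [13]. Chen, Li and Yannakakis [4] proved this for the maximum norm, and the following extension covers all $\ell_p$ norms.

**Theorem 1.2** (Haslebacher, Lill, Schnider and Weber [11]). *Let $1\le p\le\infty$ and let $\Psi:[0,1]^m\to[0,1]^m$ be a contraction in the $\ell_p$ norm with constant $1-\varepsilon$. A point $y$ with $\|y-\Psi(y)\|_p\le\eta$ can be found with $O(m^2(\log(1/\eta)+\log(1/\varepsilon)))$ evaluations of $\Psi$.*

For even $p$, polynomial-time algorithms are now available [8]. Theorem 1.2 carries over at once to strongly regular generalized equations.

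In this paper we prove that it does not carry over to metrically regular ones when $2<p\le\infty$. For the maximum norms on $\mathbb R^{20}$ and $\mathbb R^4$, the chord method is optimal up to a constant for a fixed reduction of the residual. For arbitrary accuracy it is optimal among deterministic methods up to a factor $\ln(1/\varepsilon)$. Thus, in a fixed dimension, the cost under the two regularity properties can differ exponentially.

To our knowledge, no such separation has been proved before. Later Kantorovich-type theorems, such as those in [14] and [17], give upper bounds. The hardness result for contractions in dimension three in [9] uses a metric which is part of the input, whereas our norms are fixed.

Hiding a solution at the end of a long path is a standard device, due to Aldous [2] and to Hirsch, Papadimitriou and Vavasis [12]. Our Lemma 3.1 is a variant of the random walk bounds of Aaronson [1] and Zhang [18]. The new step is to make such a search problem satisfy $\kappa\delta<1$. We obtain the graph of $F$ from the reachable states of a rate-independent system with memory, that is, a hysteresis operator in the sense of [15].

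Our terminology follows [10]. From now on $X$ and $Y$ are finite-dimensional and carry the $\ell_p$ norm $\|\cdot\|$. The maximum norm is always written $|\cdot|$, and $\bar\partial f$ is Clarke's generalized Jacobian. The distance to the empty set is $+\infty$.

## 2 Main theorem

For comparison, we first record what Theorem 1.2 gives under strong regularity.

**Theorem 2.1.** *Let $Y=\mathbb R^m$ and $1\le p\le\infty$. Assume (A1) and (A2), let $F^{-1}$ be single-valued, and let $0<r(x_0)<\infty$. For every $\tau\in(0,1)$, a point $x$ with $r(x)\le\tau r(x_0)$ can be found with $O(m^2\ln(2/(\varepsilon\tau)))$ evaluations of $f$.*

**Proof.** The function $\Psi:=-f\circ F^{-1}$ is a contraction of $Y$ with constant $1-\varepsilon$. Choose $y'\in F(x_0)$ with $\|y'+f(x_0)\|=r(x_0)$. The fixed point $\bar y$ of $\Psi$ lies in the cube $\{y:|y-y'|\le r(x_0)/\varepsilon\}$. Let $\Pi$ be the coordinatewise projection onto this cube. Then $\Pi\circ\Psi$ is a contraction of the cube with the same constant and the same fixed point.

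After rescaling, Theorem 1.2 with $\eta=\varepsilon^2\tau/4$ yields $y$ with $\|y-\Pi\Psi(y)\|\le\varepsilon\tau r(x_0)/2$. Hence $\|y-\bar y\|\le\tau r(x_0)/2$, and $r(F^{-1}(y))\le\|y-\Psi(y)\|\le\tau r(x_0)$. □

We use the following model of computation. A *method* knows $F$, $\kappa$, $\delta$ and a family of functions containing $f$. At step $k$ it receives $f(x_k)$ and the whole set $\bar\partial f(x_k)$. It then chooses $x_{k+1}\in X$ as an arbitrary function of everything received so far. A randomized method may also use random choices.

Operations involving only $F$, including the solution of any subproblem (2), are free. Auxiliary points, such as those of Bartle's method or of a line search, are counted among the $x_k$.

**Theorem 2.2.** *Let $2<p\le\infty$, $X=\mathbb R^{20}$, $Y=\mathbb R^4$ and $x_0=0$. Put*

$$\theta:=1\quad\text{if }p=\infty,\qquad\theta:=\frac12-\frac1p\quad\text{if }p<\infty.$$

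*There exist $C,\varepsilon_0>0$, depending only on $p$, with the following property. For each $\varepsilon\in(0,\varepsilon_0)$ there are a mapping $F$, constants $\kappa,\delta$ and a family $\mathcal F$ of functions such that (A1), (A2) and $0<r(x_0)<\infty$ hold for every $f\in\mathcal F$, and:*

*(i) for every deterministic method there is $f\in\mathcal F$ such that, for all $k\ge0$,*

$$r(x_k)\ge\frac{r(x_0)}{72}\,\varepsilon^{2\lfloor C\varepsilon^\theta k\rfloor}\quad\text{and}\quad\operatorname{dist}(x_k,S)\ge\varepsilon^{2\lfloor C\varepsilon^\theta k\rfloor};\tag{4}$$

*(ii) for every randomized method and every $k\ge1$ there is $f\in\mathcal F$ such that*

$$\mathbb P\Big(\min_{i\le k}r(x_i)<\frac{r(x_0)}{72}\Big)\le C\varepsilon^\theta k.$$

**Remark 2.3.** By (4), no deterministic method guarantees an r-linear rate smaller than

$$\varepsilon^{2C\varepsilon^\theta}\ge1-2C\varepsilon^\theta\ln(1/\varepsilon).$$

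So no rate depending only on the dimensions is possible. For $p=\infty$, part (ii) is sharp up to the constant: by (3), the chord method achieves the reduction in $\lceil5/\varepsilon\rceil$ steps.

The proof occupies Sections 3–5, and its idea is as follows. A function $h$ displays a hidden path. A point of $\operatorname{gph}F$ encodes two positions $w_1,w_2$ and two claimed values $c_1,c_2$, and the residual compares $c_b$ with $h(w_b)$.

One position follows the path described by its claims. If these become inconsistent, they must be false, whatever the path is. That position then essentially stops, and the other one starts to move. The regularity constant allows us to keep the false claim false during the whole of the next search. A small residual can therefore occur only after a search has reached the true end of the path.

## 3 Functions that hide paths

Let $e_1,\dots,e_8$ be the vectors $(1,\pm1,\pm1,\pm1)\in\mathbb R^4$, and fix an integer $N\ge3$. A *node of layer* $i\in\{0,\dots,N\}$ is a sum of $i$ of these vectors, with repetitions allowed. We denote the layer of a node $v$ by $i(v)$ and its parity by $\pi(v)\in\{0,1\}$. All coordinates of $v$ have parity $\pi(v)$, so distinct nodes of equal parity satisfy $|v-v'|\ge2$.

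A *path* is a sequence $\gamma=(\gamma_0,\dots,\gamma_N)$ with $\gamma_0=0$ and increments among the $e_l$, the first two increments being $e_8$. Its *end* is $\gamma_N$. A path assigns a label to each node:

- $\ell(\gamma_i):=l$ if $i<N$ and $\gamma_{i+1}-\gamma_i=e_l$;
- $\ell(\gamma_N):=1$;
- $\ell(v):=0$ for all other nodes.

A *question* names a node, and its answer is the label.

**Lemma 3.1.** *(a) If the path is uniformly random, an adaptive procedure with $q$ questions asks about its end with probability at most $12q/(N-1)$.*

*(b) If $12q<N-1$, there is a strategy for answering any $q$ successive questions, consistently with some path, so that no node of layer $N$ receives a nonzero label.*

**Proof.** (a) We may assume that the procedure is deterministic and is defined for all sequences of answers. Put $\psi(d):=(d+1)^{-3/2}$ for $d\ge0$ and $\psi(d):=0$ for $d<0$, so that $\sum_d\psi(d)<3$. A sum of $d$ independent uniform increments takes any given value with probability at most

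$$\Big(2^{-d}\binom d{\lfloor d/2\rfloor}\Big)^3\le\psi(d).$$

Fix $i\in\{2,\dots,N\}$ and condition on $\gamma_0,\dots,\gamma_i$. Let $v_1,\dots,v_q$ be the actual questions. Let $v'_1,\dots,v'_q$ be the questions asked when the answers are truthful in the layers below $i$ and zero in all other layers. The $v'_t$ are determined by the conditioning.

Let $T$ be the first $t$ with $v'_t\in\{\gamma_i,\dots,\gamma_N\}$, or $\infty$ if there is none. Then $v_t=v'_t$ for $t\le T$, and the end can be asked about only if $T\le q$.

Let $t^*$ be the largest $t\le q$ with $\mathbb P(T\ge t)\ge1/2$. Either $t^*=q$ or $\mathbb P(T\le t^*)>1/2$. In both cases,

$$\begin{aligned}\mathbb P(T\le q)&\le2\,\mathbb P(T\le t^*)\le2\sum_{t\le t^*}\psi(i(v'_t)-i)\\&\le4\sum_{t\le q}\mathbb P(T\ge t)\,\psi(i(v'_t)-i)\le4\,\mathbb E\sum_{t\le q}\psi(i(v_t)-i).\end{aligned}$$

Remove the conditioning and sum over the $N-1$ values of $i$ to obtain (a).

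(b) Consider the finite game in which the answers must be consistent with some path, and the questioner wins on obtaining a nonzero label in layer $N$. By (a), the questioner has no winning strategy. Hence the opponent has one. □

We now place paths at all scales. Given a positive integer $K$, set

$$H:=12K+100,\quad D:=2H+4,\quad M:=(N+1)D,\quad R:=9HM,\quad s_j:=R^{1-j}.\tag{5}$$

A *cell* $Q$ of level $j\ge1$ is a closed cube in $\mathbb R^4$ with center $w_Q$ and radius $Ms_j$. Its local coordinate is $\xi_Q(w):=(w-w_Q)/s_j$. There is one cell of level 1, centered at $0$. The cells of level $j+1$ are the *children* of those of level $j$, and the children of $Q$ have the centers

$$w_Q+s_jz,\qquad z\in\mathbb Z^4,\quad|z|\le M-1.$$

In the coordinate $\xi_Q$, a child has radius $1/(9H)<1/4$. The children are therefore disjoint subsets of $Q$, and the points belonging to infinitely many cells form a null set.

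Let $\sigma:\mathbb R\to\mathbb R$ equal $z$ on $[z-1/3,z+1/3]$ for each integer $z$, and let it interpolate affinely in between. Apply $\sigma$ to vectors coordinatewise, and put

$$\beta(\xi):=\min\{H,\max\{0,D-1-|\sigma(\xi)|\}\},\qquad\xi\in\mathbb R^4.$$

This function is piecewise affine with Lipschitz constant 3. It equals $H$ for $|\xi|\le D/2+1$ and vanishes for $|\xi|\ge D-1$. On each cube of radius $1/3$ with integer center, it is an integer constant.

Choose a path for every cell $Q$, with labels $\ell_Q$. Define $h=(h^0,h^1):\mathbb R^4\to\mathbb R^2$ by

$$h^\pi(w):=\sum_{j\ge1}\ \sum_{Q\text{ of level }j}s_j\sum_{v:\,\pi(v)=\pi}\ell_Q(v)\,\beta(\xi_Q(w)-Dv).\tag{6}$$

Let $\mathcal H$ be the family of all these functions. We say that

- $w$ *is at* $(Q,v)$ if $|\xi_Q(w)-Dv|\le D/2+1$;
- $w$ *sees* $(Q,v)$ if $|\xi_Q(w)-Dv|<D-1/2$.

The first property implies the second, and the second implies $w\in Q$.

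**Lemma 3.2.** *Every $h\in\mathcal H$ has the following properties.*

*(a) It has Lipschitz constant 24 in the maximum norms, and $0\le h^\pi\le9H$.*

*(b) If $Q$ has level $j$ and $w$ is at $(Q,v)$, then $h^{\pi(v)}(w)/(Hs_j)$ is within $1/H$ of an integer congruent to $\ell_Q(v)$ modulo 9.*

*(c) A point sees at most two nodes of any cell $Q$. Points in the same child of $Q$ see the same nodes of $Q$.*

*(d) The labels of the pairs seen by $w$ determine $h^\pi(w)$ and $\bar\partial h^\pi(w)$.*

**Proof.** For fixed $j$ and $\pi$, the terms in (6) have disjoint supports, Lipschitz constants at most 24, and values in $[0,8Hs_j]$. Hence the series converges uniformly and its sum is at most $9H$. Near any cell of level $j$, the sum over the levels below $j$ is constant. By induction, every partial sum has Lipschitz constant 24. This proves (a).

In (b), the levels below $j$ contribute an integer multiple of $Rs_j$, hence of $9Hs_j$. Level $j$ contributes $Hs_j\ell_Q(v)$. The remaining levels contribute at most $8Hs_j/(R-1)\le s_j$.

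For (c), a point sees at most one node of each parity in $Q$. A point in the child with local center $z$ sees $(Q,v)$ exactly when $|z-Dv|\le D-1$.

For (d), a term whose pair is not seen by $w$ vanishes near $w$. This proves the claim about values. If $w$ lies in finitely many cells, all such terms vanish on a common neighborhood of $w$, and the generalized gradient is determined too.

Suppose that $w$ lies in infinitely many cells. Let $B$ be the convex hull of the gradients of the affine pieces of $8\beta$. It contains $0$, so $\nabla h^\pi\in B$ almost everywhere. Every neighborhood of $w$ contains a whole cell. The first two nodes of that cell's path have label 8 and opposite parities, so each of the gradients generating $B$ is attained by $h^\pi$ on an open subset of the neighborhood. Thus $\bar\partial h^\pi(w)=B$ by [6, Theorem 2.5.1], for every choice of paths. □

For $h\in\mathcal H$, let $E_j$ be the set of points which are at $(Q,v)$ for some cell $Q$ of level $j$, with $v$ the end of the path of $Q$. This is a finite union of closed cubes.

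## 4 A metrically regular mapping

Write $Y=\mathbb R^2\times\mathbb R^2$, and denote the components of $y\in Y$ by $y_b^\pi$, where $b\in\{1,2\}$ and $\pi\in\{0,1\}$. Assume that $K\varepsilon\le1$, and fix an integer $J\ge1$.

We describe a system whose definition does not involve $h$. Its input is a continuous piecewise affine curve $y(t)$ in $Y$, defined on a compact interval starting at $0$, with $\|\dot y\|=1$ on every piece. Its state $(c,w)$ consists of two *blocks* $(c_b,w_b)\in\mathbb R^2\times\mathbb R^4$ and is continuous in time. One block is *passive* and the other is *active*:

$$\begin{aligned}\text{passive:}&\qquad\dot c_b=K\varepsilon\,\dot y_b,&|\dot w_b|&\le\varepsilon,\\\text{active:}&\qquad\dot c_b=\dot y_b,&|\dot w_b|&\le M\varepsilon.\end{aligned}\tag{7}$$

The system stores at most one *record* for each level $j\le J$. A record is a quadruple $(b,Q,v,\mu)$, where $Q$ is a cell of level $j$, $v$ is a node, and $\mu$ is an integer not divisible by 9. Its *reading* is the current value of $c_b^{\pi(v)}/(Hs_j)$.

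As soon as the reading differs from $\mu$ by $1/2$, the *alarm* $(b,j)$ is raised. Among simultaneous alarms, the one of smallest level is chosen. All other ties are broken by fixed rules.

An alarm $(b,i)$ interrupts the current activity and erases the records of levels at least $i$. It makes block $b$ passive and the other block $b'$ active, and it starts the following *round*.

**Step 1.** During a time $s_i/\varepsilon$, both positions move with constant velocities inside their cells of level $i$. The position $w_b$ moves to a nearest center of a child of its cell, and stays there for the rest of the round. The position $w_{b'}$ moves to the center of its cell.

**Step 2.** For $j=i,\dots,J$ in turn, let $Q$ be the cell of level $j$ centered at $w_{b'}$. Set $v:=0$ and repeat the following two instructions.

- (a) Let $\mu$ be an integer nearest to $c_{b'}^{\pi(v)}/(Hs_j)$. If 9 divides $\mu$, raise the alarm $(b',j)$. Otherwise store $(b',Q,v,\mu)$ as the record of level $j$, replacing any previous one.
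- (b) If $i(v)=N$, pass to the next $j$. Otherwise put $v':=v+e_l$, where $l\equiv\mu\pmod9$. Move $w_{b'}$ along a segment, with speed $M\varepsilon$, to the point with $\xi_Q=D(v+v')/2$. Then set $v:=v'$.

**Step 3.** Both positions stay where they are until the next alarm.

At time zero, the state is $(0,0)$, there are no records, and the alarm $(1,1)$ is raised.

Let $\Gamma_J$ be the set of all states attained under all inputs, and put

$$\Gamma:=\bigcap_{J\ge1}\operatorname{cl}\bigcup_{J'\ge J}\Gamma_{J'}.$$

This set is closed, contains $(0,0)$, and does not depend on $h$.

**Lemma 4.1.** *The system is well defined and satisfies (7). If $h\in\mathcal H$, $(c,w)\in\Gamma$ and*

$$\max_{b=1,2}|c_b-h(w_b)|<Hs_j/4,\tag{8}$$

*then for every $l\le j$ at least one of $w_1,w_2$ belongs to $E_l$.*

**Proof.** Define the *current level* to be $i$ in Step 1, the loop index in Step 2, and $J+1$ in Step 3. We check three invariants.

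1. Both positions lie in cells of the current level.
2. For every record $(b,Q,v,\mu)$, the point $w_b$ is at $(Q,v)$, and the reading is within $1/2$ of $\mu$.
3. Each level $l$ below the current one has a record $(b,Q,v,\mu)$ with $i(v)=N$. Every point of the cell of level $l+1$ containing $w_b$ is at $(Q,v)$.

They hold initially. An alarm preserves them, since its level is at most the current level. In Step 1 the positions stay in their cells of level $i$. They travel distances at most $s_i$ and $Ms_i$, respectively, in agreement with (7). Afterwards the passive position is the center of a cell of every level greater than $i$.

In Step 2(b), both endpoints of the segment are at $(Q,v)$, so the whole segment is. The final point is also at $(Q,v')$. Since $D$ is even, it is the center of a child of $Q$, and all points of this child are at $(Q,v')$. The condition on the readings is enforced by the alarm rule. This proves the invariants.

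Step 1 can be interrupted only by an alarm of smaller level. Among any $J$ consecutive rounds, one therefore lasts at least $s_J/\varepsilon$. Hence only finitely many rounds occur in bounded time, and the system is well defined.

Now fix $h$. Lemma 3.2(b) has the following consequence. Suppose that $w_b$ is at $(Q,v)$, where $Q$ has level $i$, and that $c_b^{\pi(v)}/(Hs_i)$ has distance at least $1/2$ from every integer congruent to $\ell_Q(v)$ modulo 9. Then

$$|c_b-h(w_b)|\ge(H/2-1)s_i.\tag{9}$$

In particular, (9) holds for any record $(b,Q,v,\mu)$ of level $i$ with $\mu\not\equiv\ell_Q(v)\pmod9$.

We claim that (9) holds whenever the alarm $(b,i)$ is raised. There are three cases.

- If the alarm is caused by a reading, that reading has distance $1/2$ from $\mathbb Z$.
- For the initial alarm, or an alarm in Step 2(a) with $v=0$, the nearest integer $\mu$ is divisible by 9, whereas $\ell_Q(0)=8$.
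- For an alarm in Step 2(a) with $v\ne0$, the record $(b,Q,v^-,\mu^-)$ of the preceding node is still stored. If $\mu^-\not\equiv\ell_Q(v^-)$, this record gives (9). Otherwise $v^-$ lies on the path and $v$ is its successor. Then $\ell_Q(v)\ne0$ while 9 divides $\mu$, which again gives (9).

In Step 2, the active position travels at most $NDs_l\le Ms_l$ at level $l$. Steps 1 and 2 of a round started by $(b,i)$ thus last at most

$$\frac{s_i}\varepsilon+\sum_{l\ge i}\frac{s_l}\varepsilon\le\frac{3s_i}\varepsilon.$$

During this time $c_b$ changes by at most $3Ks_i$, and $h(w_b)$ changes by at most $24s_i$. By (9) and (5), throughout these two steps,

$$|c_b-h(w_b)|\ge(H/2-25-3K)s_i=Hs_i/4.\tag{10}$$

Suppose that a state in $\Gamma_J$, with $J\ge j$, satisfies (8). By (10), the system is either in Step 3 or in a round with $i>j$. In both cases the current level exceeds $j$. Each level $l\le j$ then has a record $(b,Q,v,\mu)$ with $i(v)=N$. If $v$ were not the end of the path of $Q$, we would have $\ell_Q(v)=0\not\equiv\mu$, and (9) at level $l$ would contradict (8). Hence $w_b\in E_l$.

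The conclusion extends to $\Gamma$, because (8) is an open condition and the sets $E_l$ are closed. □

We next define the generalized equation. Split $x\in\mathbb R^{20}$ into four groups $x^{b,\pi}\in\mathbb R^5$. For $z=(z_0,\dots,z_4)$, let $\operatorname{av}z$ be the mean of its coordinates. With a parameter $\lambda\ge2$, put

$$Pz:=\lambda^{-1}(z_1-z_0,\dots,z_4-z_0).$$

For $w\in\mathbb R^4$, let $Uw\in\mathbb R^5$ be the unique vector with $\operatorname{av}Uw=0$ and $PUw=w$. Then $|Uw|\le2\lambda|w|$. Define an injective linear operator $\Lambda:Y\times\mathbb R^8\to X$ by

$$\Lambda(u,w)^{b,\pi}:=u_b^\pi\,(1,1,1,1,1)+Uw_b.$$

Finally, set

$$\begin{aligned}F(x)&:=\{u+c:\ x=\Lambda(u,w),\ (c,w)\in\Gamma\},\\f_b^\pi(x)&:=-\operatorname{av}x^{b,\pi}-h^\pi(Px^{b,\pi}).\end{aligned}\tag{11}$$

Let $\mathcal F$ consist of the functions $f$ obtained from all $h\in\mathcal H$. The set $F(x)$ is empty outside the range of $\Lambda$, and for $x=\Lambda(u,w)$,

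$$f(x)+F(x)=\{(c_1-h(w_1),\,c_2-h(w_2)):\ (c,w)\in\Gamma\}.\tag{12}$$

**Lemma 4.2.** *There is an integer $K$, depending only on $p$, with the following property. For small $\varepsilon$, let $N$ be the largest integer such that $M\le\varepsilon^{-\theta}/480$. Take $\lambda=120$ if $p=\infty$, and $\lambda=\varepsilon^{-1/2}$ if $2<p<\infty$. Then (A1) and (A2) hold, with the same $\kappa,\delta$ for all $f\in\mathcal F$.*

**Proof.** The graph of $F$ is the image of $Y\times\Gamma$ under the injective linear operator $(y,c,w)\mapsto(\Lambda(y-c,w),y)$. Hence it is closed.

To obtain (A1), it suffices to show that the curve

$$x(t):=\Lambda(y(t)-c(t),w(t))$$

has speed at most $\kappa$ for every input and every $J$. Indeed, take $(c,w)\in\Gamma_J$ and $d\in Y$. Prolong an input leading to $(c,w)$ by a segment with increment $d$. The resulting state $(c',w')\in\Gamma_J$ satisfies

$$\|\Lambda(d-c'+c,\ w'-w)\|\le\kappa\|d\|.$$

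Since $\Lambda$ is injective, this bounds $(c'-c,w'-w)$ independently of $J$. Passing to subsequences gives the same property for $\Gamma$. Thus $\operatorname{dist}(x,F^{-1}(y+d))\le\kappa\|d\|$ whenever $y\in F(x)$, which is (A1).

By (7), the velocity of a group of $x(t)$ is

$$\dot x^{b,\pi}=\begin{cases}(1-K\varepsilon)\dot y_b^\pi\,(1,1,1,1,1)+U\dot w_b,\quad|U\dot w_b|\le2\lambda\varepsilon,&b\text{ passive},\\U\dot w_b,\quad|U\dot w_b|\le2\lambda M\varepsilon,&b\text{ active}.\end{cases}\tag{13}$$

By Lemma 3.2(a), the partial derivatives of $-f_b^\pi$ in its five variables have, almost everywhere, the form

$$\frac{1+\eta_l}5,\qquad\text{where}\quad\sum_{l=0}^4\eta_l=0,\quad|\eta_l|\le\frac{120}\lambda.\tag{14}$$

*The case $p=\infty$.* Take $K=241$. The numbers in (14) are nonnegative and sum to 1, so we can take $\delta=1$. The speeds in (13) are at most $1-\varepsilon$ and $1/2$, respectively. Hence we can take $\kappa=1-\varepsilon$.

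*The case $2<p<\infty$.* In this part of the proof we multiply the norm of $X$ by $5^{-1/p}$. This does not affect the product $\kappa\delta$. By (14) and the Cauchy–Schwarz inequality, a displacement $z$ of a group changes $f_b^\pi$ by at most

$$(1+14400\varepsilon)^{1/2}\Big(\frac15\sum_lz_l^2\Big)^{1/2}\le(1+7200\varepsilon)\Big(\frac15\sum_l|z_l|^p\Big)^{1/p}.$$

So we can take $\delta=1+7200\varepsilon$.

For real $a,t\in[-1,1]$, Taylor's formula gives

$$|a+t|^p\le|a|^p+p|a|^{p-2}at+C_pt^2,\qquad C_p:=p(p-1)2^{p-3}.$$

Apply this to the two passive groups in (13). The linear terms cancel because $\operatorname{av}U\dot w_b=0$. In the two active groups, every coordinate has speed at most $2M\sqrt\varepsilon\le\varepsilon^{1/p}$. Therefore

$$\|\dot x\|^p\le(1-K\varepsilon)^p+8C_p\varepsilon+2\varepsilon.$$

Choose $K\ge8C_p+2+7201p$. For small $\varepsilon$, the right-hand side is at most $1-7201p\varepsilon\le(1-7201\varepsilon)^p$. We can thus take $\kappa=1-7201\varepsilon$, and then $\kappa\delta\le1-\varepsilon$. □

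## 5 Proof of the main theorem

Take $F$ and $\mathcal F$ from Lemma 4.2. Since $H$ and $D$ depend only on $p$, the number $N$ is of order $\varepsilon^{-\theta}$, and $R\le\varepsilon^{-2}$ for small $\varepsilon$.

We have $(0,0)\in\Gamma$ and $0\notin E_1$. By (12) and Lemmas 3.2(a) and 4.1,

$$H/4\le r(x_0)\le18H.\tag{15}$$

With each point $x_k$ we associate the four positions $Px_k^{b,\pi}$. For each of them in turn, we ask about all pairs $(Q,v)$ that it sees. The components of $f$ depend on disjoint groups of variables, and $P$ is surjective. Hence, by Lemma 3.2(d), the answers determine $f(x_k)$ and $\bar\partial f(x_k)$.

Call a cell *solved* once the end of its path has been asked about. We claim that, after the questions for $x_k$, at least $j$ cells are solved provided that

$$r(x_k)<Hs_j/4\quad\text{or}\quad\operatorname{dist}(x_k,S)<s_j.\tag{16}$$

In the first case, (12) and Lemma 4.1 give a solved cell at each level $l\le j$.

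In the second case, choose a solution $\bar x=\Lambda(\bar u,\bar w)$ with $\|x_k-\bar x\|<s_j$. For each $l\le j$, Lemma 4.1 gives a block $b$ with $\bar w_b\in E_l$. Moreover,

$$|Px_k^{b,0}-\bar w_b|\le2s_j/\lambda\le s_l.$$

Since $D/2+2<D-1/2$, the position $Px_k^{b,0}$ sees the corresponding end. This proves the claim.

*Proof of (i).* Put $q:=\lfloor(N-2)/12\rfloor$; we may assume that $q>9$. In each cell separately, answer the first $q$ distinct questions by the strategy of Lemma 3.1(b). Then fix a path consistent with these answers and use it for all further questions in that cell. Repeated questions receive their earlier answers.

These answers determine the whole sequence $\{x_k\}$. Each cell has finitely many possible paths, so one of them is consistent with all answers ever given in that cell. These paths define $f\in\mathcal F$, on which the method generates exactly this sequence.

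We now count the questions. Call a cell *visited* if it contains a position treated earlier. The cells containing a new position form a nested chain, and the visited ones form an initial part of this chain. If both $Q$ and its child in the chain are visited, then no new question is asked in $Q$, by Lemma 3.2(c). Thus the new position asks new questions in at most one visited cell, and at most two there.

After $x_0,\dots,x_k$, at most $8(k+1)$ new questions have therefore been asked in previously visited cells. A solved cell has received at least $q+1$ distinct questions, at most two of them on its first visit. The number of solved cells is consequently at most

$$m_k:=\Big\lfloor\frac{8(k+1)}{q-1}\Big\rfloor\le\lfloor C\varepsilon^\theta k\rfloor,$$

where $C$ depends only on $p$. So both inequalities in (16) fail for $j=m_k+1$. Since $s_{m_k+1}=R^{-m_k}\ge\varepsilon^{2m_k}$, this and (15) give (4).

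*Proof of (ii).* Choose the path of the cell of level 1 uniformly at random, and fix all other paths. The points $x_0,\dots,x_k$ produce at most $8(k+1)$ questions in this cell. If $r(x_i)<r(x_0)/72$ for some $i\le k$, then $r(x_i)<H/4$ by (15), so the cell of level 1 is solved. By Lemma 3.1(a), this has probability at most

$$\frac{96(k+1)}{N-1}\le C\varepsilon^\theta k,$$

after enlarging $C$ if necessary. The bound holds on average over the paths, hence for at least one of them. □

## 6 Some special cases

In this section all norms are maximum norms, and $C,\varepsilon_0$ are the constants of Theorem 2.2 for $p=\infty$.

A set-valued contraction of a complete metric space with nonempty closed values has a fixed point [7]. Our first corollary shows that Theorem 1.2 has no counterpart for such mappings, even if an evaluation returns the entire value.

**Corollary 6.1.** *Let $0<\varepsilon<\varepsilon_0$. Consider a deterministic algorithm which starts at $x_0=0$ and chooses $x_{k+1}$ using the sets $\Phi(x_0),\dots,\Phi(x_k)$. There is a mapping $\Phi:\mathbb R^{20}\rightrightarrows\mathbb R^{20}$ with nonempty closed values and Lipschitz constant $1-\varepsilon$ in the Hausdorff distance such that*

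$$|x_k-\bar x|\ge\varepsilon^{2\lfloor C\varepsilon k\rfloor}\quad\text{for every }k\text{ and every fixed point }\bar x\text{ of }\Phi.$$

**Proof.** For $f\in\mathcal F$, put $\Phi(x):=F^{-1}(-f(x))$. By (A1) and (A2), this mapping has the stated properties, and its fixed points form the set $S$. The value $f(x)$ determines $\Phi(x)$, so Theorem 2.2(i) applies. □

The lower bound also holds for constraint systems, that is, for the case of a constant set-valued part considered in [5, Section 4].

**Corollary 6.2.** *Let $0<\varepsilon<\varepsilon_0$. There are a closed set $W\subset\mathbb R^{24}$ and a linear operator $A:\mathbb R^{20}\to\mathbb R^{24}$ such that $x\mapsto Ax+W$ satisfies (A1) with $\kappa=1-\varepsilon/2$, and the following holds. For every deterministic method starting at $0$, there is a function $g$, with $g-A$ Lipschitz continuous with constant 1, such that the second bound in (4) holds, with $\theta=1$, for the system $g(x)+W\ni0$.*

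**Proof.** With $L:=2/\varepsilon$, put

$$Ax:=(Lx,0),\qquad g(x):=(Lx,f(x)),\qquad W:=\{(-Lx,y):y\in F(x)\}.$$

The inverse of $x\mapsto Ax+W$ is $(z,y)\mapsto z/L+F^{-1}(y)$. Its Lipschitz constant in the Hausdorff distance is at most $1-\varepsilon+1/L=1-\varepsilon/2$. The system has the solution set $S$, and evaluations of $g$ and of $f$ carry the same information. □

We close with some comments on the scope of these results. For $p=\infty$, the numbers of evaluations per digit given by (3) and (4) differ by a factor of order $\ln(1/\varepsilon)$. This factor comes from the ratio $R$ between successive scales, and we do not know whether it can be removed.

The exponent $\theta$ tends to zero as $p$ decreases to 2. Our argument gives no lower bound for $1\le p\le2$, and in particular none for Euclidean norms.

Finally, the mapping $F$ is built for the purpose, and the set $W$ is not asserted to be convex. Particular classes, such as systems of inequalities with $W$ a convex cone, may admit much faster methods. In the norms covered by Theorem 2.2, any such method must use more than metric regularity and the dimension.
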